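# A short proof of the Halving Theorem for box-coverages in multi-objective optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**
The algorithm BAMOP of Eichfelder and Warnow covers the nondominated set of a multi-objective optimization problem by boxes. Its analysis rests on their Halving Theorem, whose original proof follows the ancestry of individual bounds through ten cases. In this paper, we prove the theorem from one observation: once a box has been processed, its midpoint lies in the interior of no later box. The assumptions are the original ones, namely continuous objectives, a nonempty compact feasible set, and globally solved subproblems. We also prove the correctness of the algorithm and an iteration bound that is never larger than the original one. No result from the theory of local upper bounds is assumed.

**Keywords** Multi-objective optimization · Nondominated set · Enclosure · Box-coverage · Halving Theorem

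**Mathematics Subject Classification** 90C26 · 90C29 · 90C59

## 1 Introduction

A continuous optimization problem with several conflicting objectives typically has infinitely many nondominated points, so numerical methods have to approximate them. A survey of such methods is given in [10]. One type of approximation is an enclosure [3]. This is a union of boxes that contains the nondominated set and is described by a set of lower bounds and a set of upper bounds.

Suitable upper bounds are the local upper bounds studied by Klamroth, Lacour and Vanderpooten [7], whose update procedure refines one from [9]. Eichfelder and Warnow [4] combined this procedure with its counterpart for lower bounds in the algorithm BAMOP. Their central result is the Halving Theorem [4, Theorem 4.2]. It says that every box present after an iteration lies in a box present before it, and that one of its edges is at most half as long as before or is within the prescribed tolerance. Finiteness of the algorithm follows from it.

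The proof in [4] first shows that each bound has a unique parent. It then traces the parent histories of two bounds through an iteration and reaches a contradiction in each of ten cases. These cases depend on the step length and on the position of the update point relative to the current members of the two histories.

The framework was later simplified to the algorithm AdEnA [5] and adapted to mixed-integer problems [6]. Recent accounts of enclosures, local bound sets and their quality measures are [1,2,11]. These works are concerned with other algorithms or with the general theory. The only proof of the Halving Theorem for BAMOP known to us is the original one, and it is the one with which we compare in detail.

In this paper, we prove the theorem for the unchanged algorithm and under the assumptions of [4]. Instead of following bounds, we follow the midpoint of the box being processed. Either the upper bounds are updated with a point below the midpoint, or the lower bounds are updated with a point above it. Hence, no later box contains the midpoint in its interior, and a subbox with this property has a halved edge.

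The threshold $1/2$ separating these two cases is part of the design in [4]. The fact that an update removes an orthant is also known, see [7, Propositions 2.6 and 3.1], and we reprove it in the form we need. Our contribution is the midpoint argument, which replaces the parent histories and the ten cases.

Section 2 fixes the notation, and Sect. 3 describes the effect of one update of the bounds. In Sect. 4 we recall the algorithm, prove the Halving Theorem, and derive finiteness and correctness.

## 2 Notations and definitions

We write $[m]:=\{1,\dots,m\}$ and $e:=(1,\dots,1)^\top\in\mathbb R^m$. The relations $\le$ and $<$ between vectors are required in every component. Thus, $y\not<p$ means that $y_i\ge p_i$ for some $i\in[m]$. For $l\le u$, the box $[l,u]:=\{p\in\mathbb R^m\mid l\le p\le u\}$ has the volume $\prod_{i\in[m]}(u_i-l_i)$. The vector $u_{-i}$ arises from $u$ by deleting the $i$-th component, and $(\alpha,u_{-i})$ by replacing it with $\alpha$.

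Throughout, $f\colon\mathbb R^n\to\mathbb R^m$ is continuous, $S\subseteq\mathbb R^n$ is nonempty and compact, and we consider

$$\min_x\ f(x)\quad\text{s.t.}\quad x\in S. \tag{MOP}$$

Its nondominated set $\mathcal N$ consists of all $p\in f(S)$ for which there is no $y\in f(S)\setminus\{p\}$ with $y\le p$. As in [4], the input consists of tolerances $\varepsilon,\tau>0$ and vectors $z,Z\in\mathbb R^m$ with $f(S)\subseteq\operatorname{int}([z,Z])$.

The following notions are taken from [3,4].

**Definition 2.1** For finite sets $L,U\subseteq\mathbb R^m$ let

$$\mathcal A=\mathcal A(L,U):=(L+\mathbb R^m_+)\cap(U-\mathbb R^m_+).$$

If $\mathcal N\subseteq\mathcal A$, then $\mathcal A$ is an *enclosure* of $\mathcal N$. Its *width* is

$$w(\mathcal A):=\sup\{t\ge0\mid p,\ p+te\in\mathcal A\text{ for some }p\in\mathbb R^m\}.$$

We call a pair $(l,u)$, and also its box $[l,u]$, *thick* if $u-l>\varepsilon e$.

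## 3 Computing lower and upper bounds

Algorithm 1 is the update procedure [4, Algorithm 1], which goes back to [7, Algorithm 3]. It can be applied to any finite set and any point.

**Algorithm 1** $\mathrm{UpdateLUB}(U,y)$

*Input:* A finite set $U\subseteq\mathbb R^m$ and a point $y\in\mathbb R^m$

1. Set $A=\{u\in U\mid y<u\}$.
2. For each $i\in[m]$, set
$$B_i=\{u\in U\mid y_i=u_i,\ y_{-i}<u_{-i}\},\qquad P_i=\{(y_i,u_{-i})\mid u\in A\},$$
and let $P_i'$ consist of those elements of $P_i$ that are maximal in $P_i\cup B_i$ with respect to $\le$.
3. Return $(U\setminus A)\cup\bigcup_{i\in[m]}P_i'$.

The procedure for lower bounds [4, Algorithm 2] is its mirror image,

$$\mathrm{UpdateLLB}(L,y):=-\mathrm{UpdateLUB}(-L,-y).$$

Both procedures return finite sets. The next lemma shows that each of them removes exactly one open orthant.

**Lemma 3.1** *Let $L,U\subseteq\mathbb R^m$ be finite and $y\in\mathbb R^m$. Then $U':=\mathrm{UpdateLUB}(U,y)$ and $L':=\mathrm{UpdateLLB}(L,y)$ satisfy*

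$$U'-\mathbb R^m_+=\{p\in U-\mathbb R^m_+\mid y\not<p\},\qquad L'+\mathbb R^m_+=\{p\in L+\mathbb R^m_+\mid p\not<y\}.$$

*Proof* By symmetry, it suffices to show the first identity. An element $u'\in U'$ belongs to $U\setminus A$ or has the form $(y_i,u_{-i})\le u$ with $u\in A$. In both cases, $u'\in U-\mathbb R^m_+$ and $y\not<u'$. These two properties pass to every $p\le u'$.

Conversely, let $p\le u$ for some $u\in U$, and let $p_i\le y_i$ for some $i\in[m]$. If $u\notin A$, then $u\in U'$. Otherwise $p\le(y_i,u_{-i})\in P_i$, so $p$ lies below a maximal element of the finite set $P_i\cup B_i$. That element belongs to $P_i'$ or to $B_i\subseteq U\setminus A$, and hence to $U'$. □

## 4 Computing the box-coverage

We first restate BAMOP [4, Algorithm 3] and then turn to its analysis.

### 4.1 Updating the boxes

A thick box $[l,u]$ is searched along its diagonal with the Pascoletti–Serafini problem [8]

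$$\min_{x,t}\ t\quad\text{s.t.}\quad f(x)\le l+t(u-l),\ \ x\in S,\ \ t\in\mathbb R. \tag{SUP($l,u$)}$$

A point $y\in f(S)$ is then improved with the following problem from [12]:

$$\min_x\ \sum_{i\in[m]}f_i(x)\quad\text{s.t.}\quad f(x)\le y,\ \ x\in S. \tag{GNP($y$)}$$

Both problems have optimal solutions. The first amounts to minimizing the continuous function $x\mapsto\max_i\,(f_i(x)-l_i)/(u_i-l_i)$ over $S$. The second has a continuous objective and a nonempty compact feasible set. Solving a subproblem always means finding a globally optimal solution.

A *step* for a thick pair $(l,u)$ changes the current sets $L$ and $U$ as follows.

1. Solve (SUP($l,u$)) to obtain $(\hat x,\hat t)$, and set $\hat y=l+\hat t(u-l)$.
2. Solve (GNP($f(\hat x)$)) to obtain $\bar x$, and set $\bar y=f(\bar x)$.
3. If $\hat t>\frac12$ and $\bar y\ne\hat y$, set $\bar t=\max\{\frac12,\hat t-\tau\}$ and $L=\mathrm{UpdateLLB}(L,\,l+\bar t(u-l))$. Otherwise, set $L=\mathrm{UpdateLLB}(L,\bar y)$ and $U=\mathrm{UpdateLUB}(U,\bar y)$.

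All we will use about $\bar y$ is that $\bar y\in f(S)$ and $\bar y\le\hat y$.

### 4.2 Main algorithm

**Algorithm 2** $\mathrm{BAMOP}(\varepsilon,\tau,z,Z)$

```
L = {z}, U = {Z}
repeat
    L_loop = L
    for l in L_loop do
        U_loop = {u in U | (l,u) is thick}
        for u in U_loop do
            perform a step for (l,u)
until no step was performed in this run of the repeat loop
return L, U
```

An *iteration* is one run of the repeat loop. The lists $L_{\text{loop}}$ and $U_{\text{loop}}$ are finite copies that the steps do not change. In particular, each iteration consists of finitely many steps, and a listed pair is processed even if its bounds have meanwhile left $L$ or $U$.

By Lemma 3.1, the sets $L+\mathbb R^m_+$ and $U-\mathbb R^m_+$ can only shrink. Hence, an orthant that has been removed from one of them stays removed.

### 4.3 Halving property and convergence

We begin with the observation on midpoints.

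**Lemma 4.1** *Suppose that a step is performed for $(l,u)$, and let $c:=\frac12(l+u)$. Then at no later time are there $l'\in L$ and $u'\in U$ with $l'<c<u'$.*

*Proof* If $\hat t\le\frac12$, then $U$ is updated with $\bar y\le\hat y\le c$. By Lemma 3.1, no later $u'\in U$ satisfies $\bar y<u'$, so none satisfies $c<u'$.

If $\hat t>\frac12$, then $L$ is updated with $y=l+\bar t(u-l)$ or with $y=\bar y=\hat y$, and both points satisfy $y\ge c$. By Lemma 3.1, no later $l'\in L$ satisfies $l'<y$, so none satisfies $l'<c$. □

This yields [4, Theorem 4.2].

**Theorem 4.2** (Halving Theorem) *Consider an iteration of Algorithm 2 that starts with the sets $L^{\mathrm{start}},U^{\mathrm{start}}$ and ends with the sets $L^{\mathrm{end}},U^{\mathrm{end}}$. If $l^e\in L^{\mathrm{end}}$ and $u^e\in U^{\mathrm{end}}$ satisfy $l^e\le u^e$, then there are $l^s\in L^{\mathrm{start}}$ and $u^s\in U^{\mathrm{start}}$ such that*

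(i) $l^s\le l^e\le u^e\le u^s$,

(ii) $(u^e-l^e)_i\le\max\{\varepsilon,\ \frac12(u^s-l^s)_i\}$ *for some* $i\in[m]$.

*Proof* Since $L+\mathbb R^m_+$ and $U-\mathbb R^m_+$ only shrink, we can choose, in this order,

- $l^s\in L^{\mathrm{start}}$ with $l^s\le l^e$,
- $u\ge u^e$ in the set $U$ as it is when the outer for loop reaches $l^s$,
- $u^s\in U^{\mathrm{start}}$ with $u^s\ge u$.

Then $[l^e,u^e]\subseteq[l^s,u]\subseteq[l^s,u^s]$, which gives (i).

If $(l^s,u)$ is not thick, then $(u^e-l^e)_i\le(u-l^s)_i\le\varepsilon$ for some $i$. Otherwise, the iteration performs a step for $(l^s,u)$. Let $c:=\frac12(l^s+u)$. By Lemma 4.1, there is an index $i$ with $c_i\le l^e_i$ or $u^e_i\le c_i$. So the interval $[l^e_i,u^e_i]$ lies in one half of $[l^s_i,u_i]$, and

$$(u^e-l^e)_i\le\tfrac12(u-l^s)_i\le\tfrac12(u^s-l^s)_i.\qquad\square$$

Next, we derive finiteness and correctness. The following theorem contains [4, Lemmas 4.3 and 4.4, Theorem 4.5].

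**Theorem 4.3** *Let $V$ be the volume of $[z,Z]$. Algorithm 2 stops after at most*

$$\max\left\{1,\ \left\lceil\log_2\frac{V}{\varepsilon^m}\right\rceil+1\right\}$$

*iterations. Its output defines an enclosure $\mathcal A=\mathcal A(L,U)$ of $\mathcal N$ with $w(\mathcal A)\le\varepsilon$.*

*Proof* By Theorem 4.2, a thick box at the end of an iteration lies in a box from its start that has at least twice the volume. This larger box is thick as well. By induction, every thick box at the start of iteration $k$ has volume at most $2^{1-k}V$. If the algorithm does not stop after iteration $k$, then the first step of that iteration processes such a box. Hence $\varepsilon^m<2^{1-k}V$, that is, $k\le\lceil\log_2(V/\varepsilon^m)\rceil$. This proves the iteration bound.

Now let $p=f(x)\in\mathcal N$ with $x\in S$. Initially, $p\in[z,Z]=\mathcal A(L,U)$. We use Lemma 3.1 to check that no step removes $p$. An update point $y$ for $U$ lies in $f(S)$, so $y\not<p$. An update point $y$ for $L$ satisfies $y\le\hat y$. If $p<y$, then $(x,\hat t-\delta)$ would be feasible for (SUP($l,u$)) for small $\delta>0$, contradicting the optimality of $\hat t$. Thus $\mathcal N\subseteq\mathcal A(L,U)$ at all times.

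Finally, the last iteration performs no step, so the output contains no thick pair $(l,u)\in L\times U$. If $p,\,p+te\in\mathcal A$, then there are $l\in L$ and $u\in U$ with $l\le p$ and $p+te\le u$. Hence $u-l\ge te$, which forces $t\le\varepsilon$. □

With $\Delta:=\|Z-z\|_\infty$ we have $V\le\Delta^m$. Therefore, the bound in Theorem 4.3 never exceeds the bound $\max\{1,\lceil m\log_2(\Delta/\varepsilon)\rceil+1\}$ from [4].

### 4.4 BAMOP with selection criterion

In the variant BAMOPS from [4, Sect. 5.2], the inner for loop is replaced by a step for one selected element of $U_{\text{loop}}$, provided that this set is nonempty. Its finiteness was left open in [4]. Lemma 4.1 concerns a single step and so applies to this variant too.

We combine it with a standard volume count. As we recall, counts of this kind are also used for the related algorithms in [5,6], and we claim no priority for the idea.

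**Corollary 4.4** *For every selection rule, BAMOPS stops after at most $(2/\varepsilon)^mV+1$ iterations and returns an enclosure of $\mathcal N$ of width at most $\varepsilon$.*

*Proof* For each iteration $k$ that performs a step, let $c^k$ be the midpoint of the first box it processes. This box is thick, lies in $[z,Z]$, and has its bounds in the current sets $L$ and $U$. By Lemma 4.1, its interior contains no $c^j$ with $j<k$, so $\|c^j-c^k\|_\infty>\varepsilon/2$. The cubes with centers $c^k$ and edge length $\varepsilon/2$ are therefore disjoint subsets of $[z,Z]$, and there are at most $(2/\varepsilon)^mV$ of them. The last two paragraphs of the proof of Theorem 4.3 apply unchanged. □

## 5 Conclusions

For continuous objectives on a nonempty compact feasible set and globally solved subproblems, we have derived the Halving Theorem and the convergence of BAMOP from two short lemmas.

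Two things account for the simplification. First, Lemma 3.1 applies to all later bounds at once. It is thus irrelevant which bound descends from which, and whether a particular bound is changed by a particular update. Second, comparing $\hat t$ with $1/2$ at the outset means that only one of the two bound sets has to be examined in each step.

Our bounds count iterations, as does the bound in [4]. They do not answer the question raised there of how many subproblems have to be solved.

## References

1. Eichfelder, G., Hoff, D.: Enclosures and local lower and upper bound sets in multiobjective optimization (2026). arXiv:2612.37315
2. Eichfelder, G., Hoff, D.: Existence and uniqueness of local bound sets in multiobjective optimization (2026). arXiv:2612.38536
3. Eichfelder, G., Kirst, P., Meng, L., Stein, O.: A general branch-and-bound framework for continuous global multiobjective optimization. J. Glob. Optim. **80**(1), 195–227 (2021)
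4. Eichfelder, G., Warnow, L.: An approximation algorithm for multi-objective optimization problems using a box-coverage. J. Glob. Optim. **83**(2), 329–357 (2022)
5. Eichfelder, G., Warnow, L.: Advancements in the computation of enclosures for multi-objective optimization problems. Eur. J. Oper. Res. **310**(1), 315–327 (2023)
6. Eichfelder, G., Warnow, L.: A hybrid patch decomposition approach to compute an enclosure for multi-objective mixed-integer convex optimization problems. Preprint, Optimization Online (version of July 2022)
7. Klamroth, K., Lacour, R., Vanderpooten, D.: On the representation of the search region in multi-objective optimization. Eur. J. Oper. Res. **245**(3), 767–778 (2015). Numbering as in arXiv:1502.06111
8. Pascoletti, A., Serafini, P.: Scalarizing vector optimization problems. J. Optim. Theory Appl. **42**(4), 499–524 (1984)
9. Przybylski, A., Gandibleux, X., Ehrgott, M.: A two phase method for multi-objective integer programming and its application to the assignment problem with three objectives. Discrete Optim. **7**(3), 149–165 (2010)
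10. Ruzika, S., Wiecek, M.M.: Approximation methods in multiobjective programming. J. Optim. Theory Appl. **126**(3), 473–501 (2005)
11. Warnow, L.: A common quality theory for approximations of the nondominated set in multi-objective optimization (2026). arXiv:2612.38840
12. Wendell, R.E., Lee, D.N.: Efficiency in multiple objective optimization problems. Math. Program. **12**(1), 406–414 (1977)
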